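# THE EXACT BRACKETING CONDITION FOR THE KAPLAN–MEIER INTEGRAL PROCESS

Claude

*Autonomous unpublished manuscript*

Let $U_n(f)=\sqrt n\int f\,d(\widehat F_n-F)$, where $\widehat F_n$ is the Kaplan–Meier estimator of a continuous distribution $F$ whose support is not cut short by the censoring. For envelopes with a finite censoring-weighted second moment, we give an integral test that decides which bounds on the $\mathcal L^2(F)$ bracketing entropy imply the uniform central limit theorem. It shows that, for continuous censoring distributions, a theorem of Bae and Kim is valid exactly when the censoring weights are bounded. For such envelopes Ossiander's condition yields the uniform error $o(n^{-1/4})$, and no estimator can guarantee a better rate in general. We also determine the worst uniform error, up to universal constants, for every entropy bound, square integrable envelope and sample size.

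## 1. INTRODUCTION

In this paper we determine how large a class of functions can be estimated uniformly from randomly censored data, when size is measured by bracketing entropy under the lifetime distribution. The lower bounds apply to all estimators, even those that know the censoring distribution. The matching upper bounds are attained by the Kaplan–Meier estimator. To prove them we establish a Bernstein inequality for Kaplan–Meier integrals on the whole line, and use it in a chaining argument that loses only a constant factor.

We first fix the measure of size. Let $F$ be a distribution function on $\mathbf R$, and put $\|f\|=(\int f^2dF)^{1/2}$ and $d(f,g)=\|f-g\|$.

DEFINITION 1: A bracket $[l,u]$ is the set of functions $f$ with $l\le f\le u$, and its size is $\|u-l\|$. For a class $\mathcal F$, let $N_{[]}(\varepsilon)$ be the least number of brackets of size at most $\varepsilon$ that cover $\mathcal F$. Ossiander's condition is

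$$(1.1)\qquad J(1):=\int_0^1[\ln N_{[]}(\varepsilon)]^{1/2}d\varepsilon<\infty .$$

DEFINITION 2: An *entropy bound* is a nonincreasing function $h:(0,\infty)\to[1,\infty)$. For $\Phi\ge0$, let $\mathbf F(h,\Phi)$ be the collection of classes $\mathcal F$ that have envelope $\Phi$, meaning $|f|\le\Phi$ for $f\in\mathcal F$, and that satisfy $\ln N_{[]}\le h$.

We write $\Rightarrow$ for weak convergence, in the sense of [21], in the space $B(\mathcal F)$ of bounded functions on $\mathcal F$ with the supremum norm $\|\cdot\|_{\mathcal F}$.

In 1987 Ossiander [15] proved that, for complete data, (1.1) gives the uniform central limit theorem for a class of square integrable functions. Her chaining argument was refined in [2] and [19]. Lower bounds for complete data include the Borisov–Durst theorem (see [8]) and the results of Birgé and Massart [4] and Han [13] for entropies of power type. For mixing sequences, Doukhan, Massart and Rio [7] found that bracketing should be measured in a weighted norm, and an analogous effect appears below.

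For censored data, indicators of half-lines were treated by Gill [11], Ying [22], and Chen and Lo [6]. In 1995 Stute [18] proved the central limit theorem for one function under two moment conditions, which Akritas [1] reduced to one. A uniform representation for Vapnik–Červonenkis classes is given in [16]. Bitouzé, Laurent and Massart [5] obtained exponential bounds for the process weighted by the censoring survival function. Goldberg [12] obtained a Bernstein inequality and a bracketing bound when the end of follow-up is reached with positive probability, with constants that depend on this probability.

In 2003 Bae and Kim [3] stated that (1.1), together with Stute's conditions for each member of the class, implies the uniform central limit theorem under censoring. Our aim is to find how much of this statement is true and what replaces the rest. It fails whenever the censoring distribution is continuous and the weights are unbounded, even if Stute's conditions are imposed on the envelope. In the correct condition, $d\varepsilon$ in (1.1) is replaced by a measure determined by the censoring and the envelope.

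Section 2 states the results and Section 3 proves them. Section 4 applies them to the proportional hazards model, where the rate has two phase transitions.

## 2. THE MAIN RESULTS

Let the lifetimes $X_i$ and the censoring times $Y_i\in(-\infty,\infty]$ be independent, with distributions $F$ and $G$. The data are $Z_i=\min(X_i,Y_i)$ and $\delta_i=1\{X_i\le Y_i\}$ for $i\le n$. Put

$$S=1-F,\qquad \tau=\inf\{x:F(x)=1\},\qquad q(x)=P(Y_1\ge x),\qquad \gamma=1/q .$$

**Throughout, $F$ is continuous and $q(x)>0$ for all $x<\tau$.** The centring distribution $\widetilde F$ of [3] is then $F$. We allow $G$ to have atoms unless we say otherwise. Functions are real-valued Borel functions on $(-\infty,\tau)$, and $K$ denotes universal constants.

Let $\widehat F_n$ be the Kaplan–Meier measure, which charges only the uncensored observations, and write

$$(2.2)\qquad \mu_n(f)=\int f\,d(\widehat F_n-F),\qquad U_n=\sqrt n\,\mu_n,\qquad \|f\|_\gamma^2=\int f^2\gamma\,dF .$$

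For continuous $G$, Stute's conditions on $f$ are

$$(2.3)\qquad \|f\|_\gamma<\infty,\qquad \int|f|C^{1/2}dF<\infty,\qquad\text{where } C(x)=\int_{-\infty}^x\frac{dG}{Sq^2}\le\frac{\gamma(x)}{S(x)} .$$

Put $\bar f(t)=S(t)^{-1}\int_t^\tau f\,dF$ and $\sigma(f)=\|f-\bar f\|_\gamma$. The theorem of Akritas [1] says that

$$(2.4)\qquad U_n(f)\to N(0,\sigma^2(f))\ \text{ in distribution, whenever }\|f\|_\gamma<\infty .$$

By linearity, the finite dimensional distributions of $U_n$ converge to those of a centred Gaussian process $W$ with covariance $\int(f-\bar f)(g-\bar g)\gamma\,dF$.

We consider the error of the Kaplan–Meier estimator and the minimax error near $F$:

$$\mathcal E_n(\mathcal F)=E^*\|\mu_n\|_{\mathcal F},\qquad \mathcal M_n(\mathcal F)=\inf_T\sup_{F'}E^*_{F',G}\sup_{f\in\mathcal F}\Big|T(f)-\int f\,dF'\Big| .$$

Here $F'$ ranges over the distributions with $1/2\le dF'/dF\le2$. The statistics $T(f)$ may depend on $F$, $G$ and $\mathcal F$.

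An elementary example already contradicts [3, Theorem 2.1].

EXAMPLE 1. Let $S(x)=x^{-2}$ and $q(x)=x^{-3/2}$ for $x\ge1$. Let $\mathcal F$ consist of the indicators of all unions of intervals $[k,k+1)$, $k=1,2,\dots$. Fixing the first $m-1$ intervals gives $2^{m-1}$ brackets of size $1/m$, so $\ln N_{[]}(\varepsilon)\le1/\varepsilon$. The constant function $1$ satisfies (2.3).

Now take $m=\lceil(4n)^{2/9}\rceil$. The expected number of observations in $[m,\infty)$ is at most $m/4$. Hence, with probability tending to one, at least half of the $m$ intervals in $[m,2m)$ contain no observation. Each has $F$-mass at least $1/(4m^3)$. On this event $\|U_n\|_{\mathcal F}\ge\sqrt n/(8m^2)$, which is of order $n^{1/18}$.

For an envelope with $\|\Phi\|_\gamma<\infty$, define

$$(2.5)\qquad \omega(\varepsilon)=\sup\{\|g\|_\gamma:\ |g|\le\Phi,\ \|g\|\le\varepsilon\},\qquad 0\le\varepsilon\le\infty .$$

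Since $\gamma$ is nondecreasing, the supremum is attained at $\Phi1_{(t(\varepsilon),\tau)}$, where $t(\varepsilon)=\inf\{t:\|\Phi1_{(t,\tau)}\|\le\varepsilon\}$. The function $\omega$ is bounded, continuous and nondecreasing, and $\omega(0)=0$. Without censoring, $\omega(\varepsilon)=\min(\varepsilon,\|\Phi\|)$.

THEOREM 2.1. *Let $h$ be an entropy bound, let $\|\Phi\|_\gamma<\infty$, and put*

$$I=\int_0^\infty h(\varepsilon)^{1/2}\,d\omega(\varepsilon).$$

(a) *If $I<\infty$, then $U_n\Rightarrow W$ in $B(\mathcal F)$ for every $\mathcal F\in\mathbf F(h,\Phi)$, and $W$ has $d$-uniformly continuous paths.*

(b) *If $I=\infty$, there is a countable class $\mathcal F\in\mathbf F(h,\Phi)$ such that $\|U_n\|_{\mathcal F}\to\infty$ in probability and $\sqrt n\,\mathcal M_n(\mathcal F)\to\infty$. Each member of $\mathcal F$ is bounded and vanishes near $\tau$.*

COROLLARY 1. (a) *Let $G$ be continuous. If $\gamma$ is bounded on $(-\infty,\tau)$, then $U_n\Rightarrow W$ for every class of square integrable functions with $J(1)<\infty$. Otherwise the conclusion of Theorem 2.1(b) holds for a class with $J(1)<\infty$ whose envelope satisfies (2.3).*

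(b) *For every $F$ and every unbounded $h$, however slowly it grows, there is a continuous $G$ such that $\Phi\equiv1$ satisfies (2.3) and $I=\infty$.*

The next theorem identifies what Ossiander's condition does imply.

THEOREM 2.2. (a) *Suppose that $J(1)<\infty$ and that $\mathcal F$ has an envelope with $\|\Phi\|_\gamma<\infty$. Then $\mathcal E_n(\mathcal F)=o(n^{-1/4})$. If these assumptions hold with $\Phi\equiv1$, then $\mathcal E_n(\mathcal F)=o(n^{-1/3})$.*

(b) *Let $F$ and positive numbers $\eta_n\to0$ be given. There are a continuous $G$ and a class $\mathcal F$, with $J(1)<\infty$ and with an envelope $\Phi\le1$ satisfying (2.3), such that*

$$\min\{\mathcal E_n(\mathcal F),\mathcal M_n(\mathcal F)\}\ge\eta_nn^{-1/4}\quad\text{for infinitely many }n .$$

*The same statement holds with $\Phi\equiv1$ and with $n^{-1/3}$ in place of $n^{-1/4}$.*

These rates come from a formula valid at every sample size. For $j\ge0$ let $e_j=\inf\{\varepsilon>0:h(\varepsilon)<2^j\}$, so that $e_0=\infty$ and $e_j\downarrow0$. Consider sequences of nonnegative functions such that, for all $j\ge 0$,

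$$(2.6)\qquad \sum_ig_i^2\le\Phi^2,\qquad \sum_{i\ge j}\|g_i\|^2\le e_j^2,$$

$$(2.7)\qquad \sum_iv_i^2\le1,\qquad n\int v_j^2q\,dF\le2^j .$$

Define

$$(2.8)\qquad \rho_n=\sup\Big\{\sum_j\int g_jv_j\,dF:\ \text{(2.6) and (2.7) hold}\Big\}.$$

Informally, $g_j$ is the part of a function that is resolved at entropy $2^j$. The function $v_j$ perturbs the density, and it can be cut into about $2^j$ pieces, none of which is reliably detectable.

THEOREM 2.3. *For every entropy bound $h$, every envelope with $\|\Phi\|<\infty$ and every $n\ge1$, both*

$$\sup_{\mathcal F\in\mathbf F(h,\Phi)}\mathcal E_n(\mathcal F)\qquad\text{and}\qquad\sup_{\mathcal F\in\mathbf F(h,\Phi)}\mathcal M_n(\mathcal F)$$

*lie between $\rho_n/128$ and $K\rho_n$.*

The lower bounds concern the worst class with a given entropy bound and envelope. An individual class may behave better.

## 3. PROOF OF THE RESULTS

We start with two propositions, whose proofs are deferred to the end of the section. The first supplies the kind of exponential inequality whose absence led Bae and Kim to avoid chaining.

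PROPOSITION 1. *If $|f|\le bq$ and $x>0$, then*

$$(3.9)\qquad P\Big(|\mu_n(f)|>4\|f\|_\gamma\sqrt{x/n}+66\,bx/n\Big)\le4e^{-x}.$$

*Moreover, $\sigma(f)\le\|f\|_\gamma$ whenever the latter is finite, and $E\int g\,d\widehat F_n\le\int g\,dF$ for $g\ge0$.*

Suppose that $\mathcal F$ has envelope $\Phi$ with $\|\Phi\|<\infty$, and that for each $j\ge1$ it is covered by at most $\exp(2^j)$ brackets. For $f\in\mathcal F$, select one bracket containing $f$ from each cover. Intersect the first $j$ of them with $[-\Phi,\Phi]$, and let $\pi_jf$ and $\Delta_jf$ be the midpoint and the width of the result. Thus $\pi_0f=0$, $\Delta_0f=2\Phi$, and $\Delta_jf$ decreases in $j$. There are at most $\exp(2^{j+1})$ possible selections up to level $j$.

Let $\Gamma_{n,k}(f)$ be the supremum of $\sum_{j\ge k}\int g_jv_j\,dF$ over nonnegative sequences that satisfy (2.7) and $\sum_{i\ge j}g_i^2\le(\Delta_jf)^2$ for all $j$.

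PROPOSITION 2. *For all $n\ge1$ and $k\ge0$,*

$$(3.10)\qquad E^*\sup_{f\in\mathcal F}|\mu_n(f-\pi_kf)|\le K\sup_{f\in\mathcal F}\Gamma_{n,k}(f)+2\exp(2^{k+1})\sup_A\int_A\Phi\,dF,$$

*where $A$ ranges over the Borel sets with $n\int_Aq\,dF\le2^k$.*

Two elementary facts will be used repeatedly. By the Cauchy–Schwarz inequality, (2.7) implies

$$(3.11)\qquad \int gv_j\,dF\le(2^j/n)^{1/2}\|g\|_\gamma .$$

Also, $\sum_j2^{j/2}1\{h\ge2^j\}$ lies between $h^{1/2}/2$ and $4h^{1/2}$. Therefore

$$(3.12)\qquad \frac12\int h^{1/2}d\omega\le\sum_j2^{j/2}\omega(e_j)\le4\int h^{1/2}d\omega ,$$

and the same holds with $\min(\varepsilon,\|\Phi\|)$ in place of $\omega(\varepsilon)$.

For the lower bounds we use the following theorem of Dvoretzky, Wald and Wolfowitz [9], which applies because $F$ has no atoms. Given finitely many functions $\theta_i\ge0$ with $\sum\theta_i\le1$ and finitely many integrable functions $\psi$, there are disjoint Borel sets $A_i$ such that $\int_{A_i}\psi\,dF=\int\theta_i\psi\,dF$ for all $i$ and all the given $\psi$.

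Let $\Pi_m$ be a partition of $(-\infty,\tau)$ into $m$ intervals of $F$-mass $1/m$. If a bounded function $w$ has $F$-integral zero on each of them, then

$$(3.13)\qquad \Big|\int_y^\tau w\,dF\Big|\le\sup|w|\cdot\min\{1/m,S(y)\}.$$

The *cube* spanned by disjointly supported functions $\phi_i$ is the class of all their finite subsums. For a linear functional $\mu$, the supremum of $|\mu|$ over the cube is at least $\frac12\sum_i|\mu(\phi_i)|$. Put $k_0=1$ and $k_j=2^{j-1}$ for $j\ge1$.

LEMMA 1. *Let $\phi_{jl}$, $j\ge0$, $1\le l\le k_j$, have disjoint supports. Suppose that $|\phi_{jl}|\le\Phi$ and $\sum_{i\ge j}\sum_l\|\phi_{il}\|^2\le e_j^2$ for all $j$. Then their cube belongs to $\mathbf F(h,\Phi)$.*

PROOF OF LEMMA 1: Given $\varepsilon$, choose $j$ with $2^j\le h(\varepsilon)<2^{j+1}$. Then $e_{j+1}\le\varepsilon$. Specify which of the $2^j$ functions of levels $0,\dots,j$ occur in a subsum. The rest of the subsum lies between $-\sum_{i>j}\sum_l\phi_{il}^-$ and $\sum_{i>j}\sum_l\phi_{il}^+$. This gives $2^{2^j}\le e^{h(\varepsilon)}$ brackets of size at most $e_{j+1}$. □

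LEMMA 2. *Let $A_1,\dots,A_m$ be disjoint. Let $\phi_i$ and $w_i$ be integrable and vanish off $A_i$, and let $b_i:=\int\phi_iw_i\,dF\ge0$. Suppose that*

$$(3.14)\qquad |w_i|\le1,\quad\int w_i\,dF=0,\quad n\int w_i^2q\,dF\le1,\quad n\Big(\int_y^\tau w_i\,dF\Big)^2\le S(y)\ \text{ for }y<\tau .$$

(a) *The cube $\mathcal F$ spanned by the $\phi_i$ has $\mathcal M_n(\mathcal F)\ge\sum b_i/40$.*

(b) *There are functions $\phi_i'$ with $|\phi_i'|\le|\phi_i|$ whose cube $\mathcal F'$ has $\mathcal E_n(\mathcal F')\ge\sum b_i/64$.*

PROOF OF LEMMA 2: (a) We follow Assouad's method (see [20]). For $s\in\{-1,1\}^m$ put $dF_s=(1+\frac14\sum s_iw_i)\,dF$. One observation has law $q\,dF_s$ on $\{\delta=1\}$ and $(1-F_s)\,dG$ on $\{\delta=0\}$. If $s$ and $s'$ differ only at $i$, the chi-square divergence between these laws is at most

$$\frac13\int w_i^2q\,dF+\frac13\int_{y<\tau}\Big(\int_y^\tau w_i\,dF\Big)^2\frac{G(dy)}{S(y)}\le\frac2{3n}.$$

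So the laws of the two samples have Kullback–Leibler divergence at most $2/3$. By Pinsker's inequality their total variation distance is less than $3/5$.

For all $s,s'$ we have $\|F_s-F_{s'}\|_{\mathcal F}\ge\frac14\sum b_i1\{s_i\ne s_i'\}$. Given $T$, let $\hat s$ minimise $\|T-F_{\hat s}\|_{\mathcal F}$. Then $\|T-F_s\|_{\mathcal F}\ge\frac18\sum b_i1\{\hat s_i\ne s_i\}$. For uniformly distributed $s$, each event $\{\hat s_i\ne s_i\}$ has probability at least $(1-3/5)/2=1/5$. This proves (a).

(b) Fix $i$ with $b_i>0$ and drop the index. It suffices to find $\phi'$ with $|\phi'|\le|\phi|$ and $E|\mu_n(\phi')|\ge b/32$. If $\int|\phi w|\,d\widehat F_n<b/2$ with probability at least $1/2$, take $\phi'=|\phi w|$.

Otherwise put $V=\sum_{r\le n}\delta_rw(Z_r)^2$ and $Q^2=\sum_x\phi(x)^2\widehat F_n\{x\}^2$. Then $\int|\phi w|\,d\widehat F_n\le QV^{1/2}$. Since $EV\le1$, we have $P(V>4)\le1/4$. Thus $P(Q\ge b/4)\ge1/4$ and $EQ\ge b/16$.

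As $p\to\infty$, the partitions $\Pi_p$ almost surely separate the atoms of $\widehat F_n$, while $\sum_{B\in\Pi_p}(\int_B\phi\,dF)^2\to0$. Hence $\sum_{B\in\Pi_p}\mu_n(\phi1_B)^2\to Q^2$. For independent random signs $s_B$, Khintchine's inequality and Fatou's lemma give

$$\liminf_{p\to\infty}E\Big|\mu_n\Big(\sum_{B\in\Pi_p}s_B\phi1_B\Big)\Big|\ge\frac{EQ}{\sqrt3}>\frac b{32}.$$

Some $p$ and some fixed choice of signs therefore provide $\phi'$. □

PROOF OF THEOREM 2.1: (a) For $j\ge1$ with $e_j<\infty$, choose $e_j'>e_j$ such that $\omega(e_j')\le\omega(e_j)+2^{-j}$. Cover $\mathcal F$ by at most $\exp(2^j)$ brackets of size at most $e_j'$, and intersect them with $[-\Phi,\Phi]$. If $e_j=\infty$, use $[-\Phi,\Phi]$ alone. By (2.5), the widths have $\|\cdot\|_\gamma$-norm at most $\zeta_j=2\omega(e_j)+2^{1-j}$. By (3.12), $\sum2^{j/2}\zeta_j<\infty$.

Fix $k\ge1$. By (3.11), $\sqrt n\,\Gamma_{n,k}(f)\le\sum_{j\ge k}2^{j/2}\zeta_j$. For the sets $A$ in (3.10) we have $\sqrt n\int_A\Phi\,dF\le2^{k/2}\|\Phi1_A\|_\gamma$. This tends to zero uniformly in $A$, since the finite measure $\Phi^2\gamma\,dF$ is absolutely continuous with respect to $q\,dF$. Consequently

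$$\lim_{k\to\infty}\limsup_{n\to\infty}E^*\sup_{f\in\mathcal F}|U_n(f)-U_n(\pi_kf)|=0 .$$

Each $\pi_k$ takes finitely many values. So (2.4) and [21, Theorems 1.5.4 and 1.5.6] give $U_n\Rightarrow W$ with $W$ tight. A tight Gaussian process has uniformly continuous paths in its standard deviation semimetric [21, Example 1.5.10]. Here $\sigma(f-g)\le\|f-g\|_\gamma\le2\omega(d(f,g))$, which gives the continuity in $d$.

(b) By (3.12), $\sum2^{j/2}\omega(e_j)=\infty$. In particular $e_j>0$ and $t_j:=t(e_j)<\tau$ for all $j$. Put $z_j=\|\Phi1_{(t_j,t_{j+1}]}\|_\gamma$. Since $\omega(e_j)\le\sum_{i\ge j}z_i$, we have $\sum2^{j/2}z_j=\infty$.

When $z_j>0$, cut $(t_j,t_{j+1}]$ into $k_j$ intervals on each of which $\Phi$ has $\|\cdot\|_\gamma$-norm $z_jk_j^{-1/2}$. On each such interval let $g$ be $\Phi$, truncated at a level high enough to retain half of this norm, and let $g=0$ elsewhere. Both $g$ and $g\gamma$ are bounded.

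By [9], for every $m$ there is $\phi$ with $|\phi|=g$ such that $\phi$ and $\phi\gamma$ have integral zero on each member of $\Pi_m$. The function $\bar\phi$ vanishes beyond $t_{j+1}$, and $S$ and $q$ are bounded away from zero up to that point. By (3.13), a large $m$ therefore ensures

$$\sigma(\phi)\ge\tfrac12\|\phi\|_\gamma,\qquad\Big(\int_y^\tau\phi\gamma\,dF\Big)^2\le\|\phi\|_\gamma^2S(y)\quad\text{for }y<\tau .$$

List all these functions as $\phi_1,\phi_2,\dots$, and let $\mathcal F$ be their cube. The functions of levels $j$ and higher are supported in $(t_j,\tau)$, so $\mathcal F\in\mathbf F(h,\Phi)$ by Lemma 1. Moreover $\sum\|\phi_i\|_\gamma\ge\frac12\sum k_j^{1/2}z_j=\infty$.

Fix $p$. For large $n$, the functions $w_i=\phi_i\gamma/(\sqrt n\|\phi_i\|_\gamma)$, $i\le p$, satisfy (3.14). Lemma 2(a) gives $\sqrt n\,\mathcal M_n(\mathcal F)\ge\frac1{40}\sum_{i\le p}\|\phi_i\|_\gamma$. Hence $\sqrt n\,\mathcal M_n(\mathcal F)\to\infty$.

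Finally, $2\|U_n\|_{\mathcal F}\ge\sum_{i\le p}|U_n(\phi_i)|$, and the right side converges in distribution to $\Sigma_p=\sum_{i\le p}|W(\phi_i)|$. Let $s_p=\sum_{i\le p}\sigma(\phi_i)$. If $\Sigma_p\le\eta s_p/2$, then the indices with $|W(\phi_i)|\le\eta\sigma(\phi_i)$ account for at least half of $s_p$. By Markov's inequality this has probability at most $2\eta$. Since $s_p\to\infty$, it follows that $\|U_n\|_{\mathcal F}\to\infty$ in probability. □

The next two proofs use one family of censoring distributions. For $k\ge1$ let $\lambda_k\ge1$, $\lambda_{k+1}\ge2\lambda_k$, $0<p_k\le1/4$ and $p_{k+1}\le p_k/4$. Put

$$(3.15)\qquad \gamma=1+\sum_k\lambda_k\min\{1,(2-S/p_k)^+\},\qquad B_k=\{p_k/2<S\le p_k\}.$$

Then $G=1-1/\gamma$, extended by $1$ on $[\tau,\infty)$, is a continuous distribution function, and $\lambda_k\le\gamma\le3\lambda_k$ on $B_k$. If $\lambda_kp_k=4^{-k}$, the constant $1$ satisfies (2.3), because

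$$\int\gamma\,dF\le1+2\sum\lambda_kp_k,\qquad\int(\gamma/S)^{1/2}dF\le2+3\sum(\lambda_kp_k)^{1/2}.$$

PROOF OF COROLLARY 1: (a) Suppose that $\gamma$ is bounded. A finite cover by brackets that meet $\mathcal F$ provides a square integrable envelope $\Phi$, and $\omega(\varepsilon)\le\sup\gamma^{1/2}\cdot\min(\varepsilon,\|\Phi\|)$. By (3.12), $I<\infty$ for $h=\max(1,\ln N_{[]})$.

Suppose that $\gamma$ is unbounded. The envelope $\Phi=q^{1/2}$ satisfies (2.3), since $\int S^{-1/2}dF=2$. As $\varepsilon\to0$ we have $\omega(\varepsilon)/\varepsilon\ge\gamma(t(\varepsilon))^{1/2}\to\infty$. Choose $\varepsilon_k\downarrow0$ with $\omega(\varepsilon_k)\ge2^k\varepsilon_k$, and put $h^{1/2}=1+\sum_k2^{-k}\varepsilon_k^{-1}1_{(0,\varepsilon_k]}$. Then $\int_0^1h^{1/2}d\varepsilon<\infty$ and $I=\infty$.

(b) In (3.15) take $p_k=4^{-k}/\lambda_k$, with $\lambda_k$ so large that $h(p_k^{1/2})\ge16^k$. Then $\omega(p_k^{1/2})\ge2^{-k}$, so $I\ge2^k$ for every $k$. □

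PROOF OF THEOREM 2.2: We use Theorem 2.3, which is proved independently below.

(a) Take $h=\max(1,\ln N_{[]})$, and let $A=\{\gamma>\lambda\}$. On $A$ use $\sum g_jv_j\le\Phi$, and off $A$ use (3.11). This gives

$$\rho_n\le\int_A\Phi\,dF+(\lambda/n)^{1/2}\sum_j2^{j/2}\min(e_j,\|\Phi\|).$$

The series converges by (3.12). As $\lambda\to\infty$, the first term is at most $\lambda^{-1/2}\|\Phi1_A\|_\gamma=o(\lambda^{-1/2})$. If $\Phi\equiv1$, it is at most $\lambda^{-1}\int_A\gamma\,dF=o(\lambda^{-1})$. Take $\lambda=\eta n^{1/2}$ and $\lambda=\eta n^{1/3}$ respectively. Let $n\to\infty$ and then $\eta\to0$.

(b) Choose $n_k$ with $n_{k+1}\ge8n_k$ and $\eta_{n_k}\le16^{-k}$. According to the exponent $\kappa$ in question, use (3.15) with

$$\begin{aligned}\kappa=1/4:&\quad\lambda_k=n_k^{1/2},\quad p_k=4^{-k},\quad\Phi=\textstyle\sum_kn_k^{-1/4}1_{B_k};\\ \kappa=1/3:&\quad\lambda_k=n_k^{1/3},\quad p_k=4^{-k}/\lambda_k,\quad\Phi\equiv1 .\end{aligned}$$

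In the first case $\Phi^2\gamma\le3$, so $\Phi$ satisfies (2.3) in both cases. Also, in both cases,

$$\|\Phi1_{B_k}\|\le\varepsilon_k:=2^{-k}\lambda_k^{-1/2},\qquad n_k\int_{B_k}q\,dF\le\lambda_k,\qquad\int_{B_k}\Phi\,dF=\tfrac12\,4^{-k}n_k^{-\kappa}.$$

Put $h^{1/2}=1+\sum_k(2\lambda_k)^{1/2}1_{(0,\varepsilon_k]}$, which is integrable on $(0,1)$. If $\lambda_k\le2^j<2\lambda_k$, then $e_j\ge\varepsilon_k$. The single pair $g_j=\Phi1_{B_k}$, $v_j=1_{B_k}$ thus shows that $\rho_{n_k}\ge\frac124^{-k}n_k^{-\kappa}$.

By Theorem 2.3 there is a union $\mathcal F_k$ of two members of $\mathbf F(h,\Phi)$ for which both errors at sample size $n_k$ are at least $4^{-k}n_k^{-\kappa}/K$. Let $\mathcal F=\bigcup_k2^{-k}\mathcal F_k$. The classes with $2^{1-k}\le\varepsilon$ all lie in one bracket of size $\varepsilon$. Hence $N_{[]}(\varepsilon)\le1+2e^{h(\varepsilon)}\log_2(2/\varepsilon)$ for $\varepsilon\le1$, and $J(1)<\infty$. Both errors of $\mathcal F$ at $n_k$ are at least $8^{-k}n_k^{-\kappa}/K$, which exceeds $\eta_{n_k}n_k^{-\kappa}$ for large $k$. □

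PROOF OF THEOREM 2.3: *Upper bounds.* Let $\mathcal F\in\mathbf F(h,\Phi)$ and $\eta>0$. Apply Proposition 2 with $k=0$. At level $j$ use brackets of size at most $e_j+\eta$, or $[-\Phi,\Phi]$ if $e_j=\infty$.

Let $m$ be the first index with $e_m<\eta$, and let $(g_j,v_j)$ be as in the definition of $\Gamma_{n,0}(f)$. Then $(g_j/2)_{j<m}$ satisfies (2.6), and $\sum_{j\ge m}\int g_jv_j\,dF\le\int\Delta_mf\,dF\le2\eta$. Thus $\Gamma_{n,0}(f)\le2\rho_n+2\eta$. The last supremum in (3.10) is at most $\rho_n$, as the pair $g_0=\Phi$, $v_0=1_A$ shows. Letting $\eta\to0$ gives $\mathcal E_n(\mathcal F)\le K\rho_n$.

The same argument, with the same brackets, applies under each $F'$. Indeed $dF'\le2\,dF$, and if $(v_j)$ satisfies (2.7) for $F'$, then $(v_j/\sqrt2)$ satisfies it for $F$. So the Kaplan–Meier estimator also gives $\mathcal M_n(\mathcal F)\le K\rho_n$.

*Lower bounds.* Let $(g_j,v_j)$ satisfy (2.6) and (2.7), with finitely many nonzero terms. With the convention $0/0=0$, put

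$$\theta_j=\tfrac12(g_j^2/\Phi^2+v_j^2),\qquad\tilde g_j=g_j/\sqrt{2\theta_j},\qquad\tilde v_j=v_j/\sqrt{2\theta_j}.$$

Then $\sum\theta_j\le1$, $\tilde g_j\le\Phi$ and $\tilde v_j\le1$. Apply [9] to obtain disjoint sets $A_{jl}^+$ and $A_{jl}^-$, $l\le k_j$, each with weight $\theta_j/(2k_j)$. As test functions take $\tilde g_j^2$, $\tilde g_j\tilde v_j$, $\tilde v_j^2q$ and $\tilde v_j1_B$ for $B\in\Pi_n$. Set

$$\phi_{jl}=\tilde g_j(1_{A_{jl}^+}-1_{A_{jl}^-}),\qquad w_{jl}=\tilde v_j(1_{A_{jl}^+}-1_{A_{jl}^-}).$$

Then

$$\sum_l\|\phi_{jl}\|^2=\tfrac12\|g_j\|^2,\qquad n\int w_{jl}^2q\,dF\le\frac{2^j}{2k_j}\le1,\qquad\sum_l\int\phi_{jl}w_{jl}\,dF=\tfrac12\int g_jv_j\,dF .$$

Each $w_{jl}$ has integral zero on every member of $\Pi_n$, so (3.14) holds by (3.13). Both cubes of Lemma 2 belong to $\mathbf F(h,\Phi)$ by Lemma 1. Their respective errors are at least $\frac1{128}\sum\int g_jv_j\,dF$. Taking the supremum over $(g_j,v_j)$ finishes the proof. □

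It remains to prove the two propositions. The martingale identities below are those used in [11] and [1]. The last two assertions of Proposition 1 are known, from [10, 1] and [14] respectively, and we include their short proofs.

PROOF OF PROPOSITION 1: Write $\widehat S=1-\widehat F_n$, $r=Sq$ and $d\Lambda=dF/S$. Let $R(t)$ count the observations with $Z_i\ge t$, and let $N(t)$ count the uncensored ones with $Z_i\le t$. Then $d\widehat F_n=\widehat S_-\,dN/R$. The process $M=N-\int R\,d\Lambda$ is a martingale with unit jumps and $\langle M\rangle=\int R\,d\Lambda$. As long as $R(t)>0$, the product rule gives

$$(3.16)\qquad \frac{\widehat S(t)}{S(t)}=1-\int_{-\infty}^t\frac{\widehat S_-}{SR}\,dM .$$

Stopped at the largest observation, this ratio is a nonnegative local martingale. So $E[\widehat S(t-)1\{R(t)>0\}]\le S(t)$, and for $g\ge0$

$$E\int g\,d\widehat F_n=E\int g\widehat S_-1\{R>0\}\,d\Lambda\le\int g\,dF .$$

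Next, $d\bar f=(\bar f-f)\,d\Lambda$, so $d(S\bar f^2)=((f-\bar f)^2-f^2)\,dF$. Since $S\bar f^2$ tends to zero at $\tau$, we get $\int_t^\tau(f-\bar f)^2dF\le\int_t^\tau f^2dF$ for all $t$. As $\gamma$ is nondecreasing, this implies $\sigma(f)\le\|f\|_\gamma$.

For (3.9) we use the martingale Bernstein inequality [17, Appendix B]. If a martingale $L$ starts at zero, has jumps bounded by $c$ and satisfies $\langle L\rangle\le V$, then

$$(3.17)\qquad P(\sup L\ge y)\le\exp\{-y^2/(2V+2cy/3)\}.$$

If $20x\ge n$, then $|\mu_n(f)|\le2b\le40bx/n$ and there is nothing to prove. Otherwise let $T=\sup\{t:nr(t)\ge20x\}$. Since $r$ is left-continuous, $nr(T)\ge20x\ge nr(T+)$. Define the predictable set

$$O=\{t\le T:\ R(t)\ge nr(t)/2,\ \widehat S(t-)\le2S(t)\}.$$

The process $R/r$ is a martingale on $(-\infty,T]$, and $R(T)$ is binomial. Doob's inequality, applied to negative exponentials of $R/r$, gives the Chernoff bound

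$$P\big(R(t)<nr(t)/2\text{ for some }t\le T\big)\le e^{-nr(T)/8}\le e^{-x}.$$

The martingale $L=-\int1_O\widehat S_-(SR)^{-1}dM$ has jumps bounded by $4/(nr(T))\le1/(5x)$, and

$$\langle L\rangle\le\frac8n\int_{-\infty}^T\frac{dF}{S^2q}\le\frac8{nr(T)}\le\frac2{5x}.$$

By (3.17), $P(\sup L\ge1)\le e^{-x}$. The ratio $\widehat S/S$ jumps only downwards. Outside the two exceptional events it cannot reach $2$ by time $T$, since (3.16) would give $L=1$ at the first such time. Thus, with probability at least $1-2e^{-x}$,

$$(3.18)\qquad O=(-\infty,T]\quad\text{and}\quad\widehat S(T)\le2S(T).$$

Let $f_0=f1_{(-\infty,T]}$. On the event (3.18),

$$|\mu_n(f-f_0)|\le bq(T+)\big(\widehat S(T)+S(T)\big)\le3br(T+)\le60bx/n .$$

On the same event, integrating $d(\widehat S\bar f_0)$ over $(-\infty,T]$ gives

$$\mu_n(f_0)=\int1_O(f_0-\bar f_0)\frac{\widehat S_-}R\,dM .$$

We have $|f_0-\bar f_0|\le2bq$, and $\widehat S_-/R\le4/(nq)$ on $O$. So this martingale has jumps bounded by $c=8b/n$. Its predictable variation is at most $8\sigma^2(f_0)/n\le V:=8\|f\|_\gamma^2/n$. By (3.17), its absolute value exceeds $\sqrt{2Vx}+2cx/3$ with probability at most $2e^{-x}$. Adding the bounds proves (3.9). □

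The final proof uses Ossiander's adaptive truncation, with levels that depend on the chain as in [2, 19]. The passage to a subsequence of good indices is a device from [19]. What is needed in addition is Claim 1, which converts the cost of the chain into the quantity that appears in the lower bound.

PROOF OF PROPOSITION 2: Fix $f$ and write $\pi_j$ and $\Delta_j$ for $\pi_jf$ and $\Delta_jf$. All indices below are at least $k$. Start with $\Omega_k=(-\infty,\tau)$. Given $\Omega_j$, let $a_j\ge0$ be the least number for which

$$v_j=1_{\Omega_j}\min(1,\Delta_j\gamma/a_j)\quad\text{satisfies}\quad n\int v_j^2q\,dF\le2^j .$$

For $a_j=0$ the minimum means $1\{\Delta_j>0\}$. The integral is continuous in $a_j$ and decreases to zero. So $a_j$ exists, and equality holds if $a_j>0$. Put

$$\Omega_{j+1}=\Omega_j\cap\{\Delta_j\gamma<a_j\},\qquad D_j=\Omega_j\setminus\Omega_{j+1},\qquad g_j=a_jqv_j,\qquad m_j=a_j2^j/n .$$

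These objects depend only on the brackets selected up to level $j$, and

$$(3.19)\qquad \Delta_j1_{\Omega_{j+1}}\le g_j\le\min(\Delta_j,a_jq),\qquad\|g_j\|_\gamma^2=n2^{-j}m_j^2 .$$

If $2^j\ge n$, then $a_j=0$ and $\Omega_{j+1}$ is empty. We thus have the finite decomposition

$$f-\pi_k=\sum_j(f-\pi_j)1_{D_j}+\sum_j(\pi_{j+1}-\pi_j)1_{\Omega_{j+1}} .$$

Since $\widehat F_n$ is a positive measure, $|\mu_n((f-\pi_j)1_{D_j})|\le\mu_n(\Delta_j1_{D_j})+2\int_{D_j}\Delta_j\,dF$.

Both $(\pi_{j+1}-\pi_j)1_{\Omega_{j+1}}$ and $\Delta_{j+1}1_{D_{j+1}}$ are bounded in absolute value by $g_j$. Let $y\ge5$. By (3.9) with $x=y2^j$ and (3.19), each of them has $|\mu_n|\le70ym_j$ outside an event of probability $4\exp(-y2^j)$.

As $f$ varies, there are at most $\exp(2^{j+2})$ selections up to level $j+1$. So all the exceptional events together have probability at most $8\sum_j\exp(-(y-4)2^j)\le16e^{4-y}$. Hence there is a random variable $\Theta$, with $E\Theta\le K$, such that for all $f$

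$$|\mu_n(f-\pi_k)|\le\int_{D_k}\Delta_k\,d\widehat F_n+2\sum_j\int_{D_j}\Delta_j\,dF+\Theta\sum_jm_j .$$

Note that $v_j=1$ on $D_j\cap\{\Delta_j>0\}$. In particular, $A=D_k\cap\{\Delta_k>0\}$ satisfies $n\int_Aq\,dF\le2^k$. Sum the first term over the selections up to level $k$ and use the last assertion of Proposition 1. This gives the second term of (3.10).

The pairs $(\Delta_j1_{D_j},v_j1_{D_j})$ are allowed in the definition of $\Gamma_{n,k}(f)$. So $\sum_j\int_{D_j}\Delta_j\,dF\le\Gamma_{n,k}(f)$. The proposition now follows from the next claim.

CLAIM 1. $\sum_jm_j\le144\,\Gamma_{n,k}(f)$.

Call $j$ good if $m_j>0$ and $m_i\le(4/3)^{i-j}m_j$ for all $i\ge j$. If $m_j>0$, an index $i\ge j$ that maximises $(3/4)^im_i$ is good, and $m_j\le(3/4)^{i-j}m_i$. Therefore $\sum_jm_j\le4\sum_{j\text{ good}}m_j$.

For good $j$, consider the probability measure

$$dQ_j=\frac{nv_j^2q\,dF}{2^j}=\frac{g_j^2\gamma\,dF}{\|g_j\|_\gamma^2}=\frac{g_jv_j\,dF}{m_j}$$

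and the set

$$A_j=\Big\{\sum_{i\le j}v_i^2\le8v_j^2\Big\}\cap\Big\{\sum_{i\ge j}g_i^2\le36g_j^2\Big\}.$$

By the first expression for $Q_j$, the first condition fails with $Q_j$-probability at most $2^{-j}\sum_{i\le j}2^i/8\le1/4$. By (3.19) and goodness, $\sum_{i\ge j}\|g_i\|_\gamma^2\le9\|g_j\|_\gamma^2$. So, by the second expression, the second condition fails with probability at most $1/4$. The third expression now gives $\int_{A_j}g_jv_j\,dF\ge m_j/2$.

Put $g_j'=g_j1_{A_j}/6$ and $v_j'=v_j1_{A_j}/3$ for good $j$, and let both be zero otherwise. At a given point, the largest good $i$ whose set $A_i$ contains the point shows that $\sum_l(v_l')^2\le1$. The smallest such $i\ge j$ shows that $\sum_{l\ge j}(g_l')^2\le g_i^2\le\Delta_j^2$. If there is no such index, the corresponding sum is zero. Hence these pairs are allowed, and $\Gamma_{n,k}(f)\ge\frac1{36}\sum_{j\text{ good}}m_j$. This proves the claim and the proposition. □

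## 4. THE PROPORTIONAL HAZARDS MODEL

We now take the Koziol–Green model $q=S^\beta$, $\beta>0$, in which the expected proportion of censored observations is $\beta/(1+\beta)$. Let $\Phi\equiv1$ and $h(\varepsilon)=\max(1,\varepsilon^{-\alpha})$ with $\alpha>0$. The constants implicit in $\asymp$ depend only on $\alpha$ and $\beta$.

THEOREM 4.1. *For $n\ge2$, the suprema of $\mathcal E_n$ and of $\mathcal M_n$ over $\mathbf F(h,1)$ are both of order*

$$\rho_n\asymp\begin{cases}n^{-1/2},&\alpha<2-2\beta,\\ n^{-1/2}\ln n,&\alpha=2-2\beta,\\ n^{-2/(2+2\beta+\alpha)},&2-2\beta<\alpha<2+2\beta,\\ n^{-1/\alpha}\ln n,&\alpha=2+2\beta,\\ n^{-1/\alpha},&\alpha>2+2\beta.\end{cases}$$

The first and last rates are the familiar ones for complete data. Censoring thus opens the critical exponent $\alpha=2$ into the interval $|\alpha-2|\le2\beta$. Example 1 has $\alpha=1$ and $\beta=3/4$, and it attains the worst rate $n^{-4/9}$.

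PROOF OF THEOREM 4.1: By Theorem 2.3 it suffices to evaluate $\rho_n$. Here $e_j=2^{-j/\alpha}$ for $j\ge1$, and $\|g_0\|\le1$. For $u=1,\frac12,\frac14,\dots$ let $B_u=\{u/2<S\le u\}$, and put $u_*=n^{-2/(2+2\beta+\alpha)}$. The blocks with $u<u_*$ contribute at most $u_*$ to (2.8). By the Cauchy–Schwarz inequality, a block with $u\ge u_*$ contributes at most a constant times

$$(4.20)\qquad \sum_j\min\{u^{1/2},2^{-j/\alpha}\}\,\min\{u^{1/2},(2^j/(nu^\beta))^{1/2}\}.$$

Define real numbers $0\le j_1\le j_2$ by $2^{j_1}=u^{-\alpha/2}$ and $2^{j_2}=nu^{1+\beta}$. The terms of (4.20) increase geometrically up to $j_1$ and decrease geometrically after $j_2$. In between they have ratio $2^{1/2-1/\alpha}$. Their values at $j_1$ and $j_2$ are

$$a(u)=n^{-1/2}u^{(2-2\beta-\alpha)/4},\qquad b(u)=n^{-1/\alpha}u^{(\alpha-2-2\beta)/(2\alpha)},$$

and $a(u_*)=b(u_*)=u_*$.

For $\alpha\ne2$, (4.20) is therefore $O(a(u)+b(u))$. For $\alpha=2$ it is $O\big(u_*(u/u_*)^{-\beta/2}(1+\ln(u/u_*))\big)$, whose sum over dyadic $u\ge u_*$ is $O(u_*)$. In every case we obtain the upper bound in

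$$(4.21)\qquad \rho_n\asymp\sum_{u\ge u_*}\big(a(u)+b(u)\big).$$

For the lower bound, take either $j(u)=\lfloor j_1\rfloor$ for all $u\ge u_*$, or $j(u)=\lfloor j_2\rfloor$ for all $u\ge u_*$. On $B_u$ put

$$g_{j(u)}=c\,2^{-j(u)/\alpha}u^{-1/2},\qquad v_{j(u)}=c\,\big(2^{j(u)}/(nu^{1+\beta})\big)^{1/2},$$

and let all other values be zero. Both $j_1$ and $j_2$ are affine in $\ln u$ with nonzero slope, so each level is used by a bounded number of blocks. Since $j_1-1<j(u)\le j_2$, conditions (2.6) and (2.7) hold for a small $c=c(\alpha,\beta)$. The contribution of $B_u$ is of order $a(u)$ for the first choice and $b(u)$ for the second. This proves (4.21), and summing the two geometric series gives the five cases. □

COROLLARY 2. *Let $0<\beta<1$, so that $\Phi\equiv1$ satisfies (2.3). Then $U_n\Rightarrow W$ for every class in $\mathbf F(h,1)$ if and only if $\alpha<2(1-\beta)$.*

PROOF: We have $\omega(\varepsilon)=(1-\beta)^{-1/2}\varepsilon^{1-\beta}$ for $\varepsilon\le1$. Apply Theorem 2.1. □

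REMARK 1. For general $G$, $h$ and $\Phi$ as in Theorem 2.1, the same test decides weak convergence of the sequential process $U_n(f1_{(-\infty,t]})$ of [3, Section 4]. Part (b) carries over because the functions constructed there vanish near $\tau$.

For part (a), cut $(-\infty,\tau)$ into $2^{2^j}$ intervals of equal $\Phi^2\gamma\,dF$-mass. If $f\in[l,u]$ and $t$ lies in the interval $(s,s']$, then

$$l1_{(-\infty,s]}-\Phi1_{(s,s']}\le f1_{(-\infty,t]}\le u1_{(-\infty,s]}+\Phi1_{(s,s']}.$$

This gives at most $\exp(2^{j+1})$ brackets whose widths have $\|\cdot\|_\gamma$-norm at most $\zeta_j+2\|\Phi\|_\gamma2^{-2^{j-1}}$. These bounds are summable against $2^{j/2}$, so the proof of Theorem 2.1(a) applies.
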